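\documentclass{article}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Nearly Efficient Markov Equilibria for Two Environmental Assets\\ under Small Noise and Bounded Depletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether local authorities who manage their environmental assets by Markov rules can reach an efficient outcome without a tax. We work in the stochastic game of Augeraud, Ghilli, Gozzi and Leocata, who found a constant, inefficient closed-loop equilibrium and left its uniqueness open.

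Consider two locations with arbitrary preference parameters, whose depletion rates have finite ceilings above the rates of that equilibrium. We construct exact Markov perfect equilibria, with Lipschitz feedbacks, that become Pareto efficient as the nondegenerate noise tends to zero. The discount rate is fixed and the convergence is uniform in the initial state. The limit is the Lindahl allocation relative to the ceilings. It is the planner's optimum when the ceilings satisfy one linear relation, which is automatic for identical locations. For any even number of locations and suitable ceilings, at least half of the price of anarchy disappears in the small noise limit. On a finite horizon, a terminal fee that vanishes with the noise makes each of these equilibria the only Nash equilibrium. Without ceilings, we prove that uniqueness fails for every $N\ge2$ below an explicit noise level.
\end{abstract}

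\tableofcontents

\section{Introduction}

Forests, green areas and other environmental assets are managed locally but valued globally. A Pigouvian tax corrects the resulting overuse, but sovereign regions have no common authority to levy it. It is therefore important to know how much conservation they can sustain on their own, using policies that react only to the current state of the environment.

Augeraud, Ghilli, Gozzi and Leocata \cite{AGGL} proposed a model in which this question can be posed precisely. Each of $N$ locations depletes its own asset, which is hit by local and common shocks, and each values the geometric mean of all the assets. They compute a closed-loop equilibrium with constant depletion rates, its price of anarchy, and the tax that removes the inefficiency. They leave uniqueness open, and support their equilibrium by showing that it converges to the equilibrium of the Mean Field Game. Whether Markov behavior itself makes the tax necessary thus depends on which other equilibria exist.

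\medskip

We first recall the related literature. In deterministic games with one common stock, Tsutsui and Mino \cite{TM} found a continuum of nonlinear feedback equilibria. Dockner and Long \cite{DL} used them to approach the cooperative steady state of a pollution game as the discount rate vanishes. These feedbacks are defined on part of the state space. Jaakkola and Wagener \cite{JW} give a global theory with discontinuous feedbacks and determine all the symmetric equilibria of a climate game. Bressan and Priuli \cite{BP} found infinitely many solutions of the first order Hamilton--Jacobi system of two players with opposed interests on a line.

Noise makes such constructions harder. Every state can now be reached, so the value functions must solve a second order system on the whole space, and local solutions cannot be pasted together. Under noise, efficiency is usually obtained with history dependent strategies and patient players, as in Fudenberg, Levine and Maskin \cite{FLM} and Sannikov \cite{San}. There the continuation values are additional state variables that can be designed. Markov strategies do not have this freedom.

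\medskip

We now describe our results. Except where stated otherwise, each depletion rate has a finite ceiling. The ceiling can be arbitrarily high and does not bind in the equilibrium of \cite{AGGL}.

The main result, Theorem \ref{thm:main}, concerns two locations with arbitrary preference parameters. For small noise the game has exact Markov perfect equilibria that are almost Pareto efficient from every initial state. The discount rate is arbitrary and fixed. The feedbacks are Lipschitz periodic functions of a single index, which compares the two assets after removing a trend. As the noise vanishes the period shrinks to zero, and the outcome converges to the Lindahl allocation whose endowment point is the pair of ceilings. Every Pareto optimum with positive weights, including the planner's, arises in this way for suitable ceilings.

For two identical locations with idiosyncratic volatility $\mu$, any common ceiling and any common noise will do. The feedbacks then depend only on the ratio of the two assets, and the welfare loss is $O(\mu^{4/3})$. Every symmetric payoff between the constant equilibrium and the optimum is also a limit of equilibrium payoffs (Theorem \ref{thm:folk}). We know of no earlier result of this kind for exact Markov equilibria of a diffusion game with uncontrolled nondegenerate noise.

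Three further results bear on the conclusions of \cite{AGGL}. For even $N$ and suitable ceilings, at least half of the price of anarchy disappears as the noise vanishes (Theorem \ref{thm:N}). On a finite horizon, a terminal fee that vanishes with the noise makes our equilibrium unique, even among history dependent strategies (Theorem \ref{thm:fee}). Finally, in the original model without ceilings there is a continuum of Markov perfect equilibria for every $N\ge2$, once the noise in two locations is below an explicit level (Theorem \ref{thm:hopf}).

Some ingredients have known counterparts. Incentives come from transfers of continuation value along the Pareto frontier, as in \cite{FLM,San}. The link between reciprocal contributions and Lindahl allocations appears in the matching games of \cite{Gut,DS}, where players can commit to matching rates. A costly contest between evenly placed rivals is a feature of the tug-of-war models \cite{HV,BHV}. Our contribution is to show that the Nash system of the environmental game produces these features by itself, with no memory, commitment or exogenous boundary.

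\bigskip

\noindent The paper is organized in the following way. Section \ref{sec:model} presents the model and reduces the search for equilibria to an ordinary differential equation. Sections \ref{sec:folk} and \ref{sec:main} treat similar and heterogeneous locations. Section \ref{sec:planner} compares the equilibria with the planner's solution, Section \ref{sec:fee} introduces the terminal fee, and Section \ref{sec:uniq} discusses uniqueness without ceilings. Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{The basic model: local assets and a global index}\label{sec:model}

There are $N\ge2$ locations. The asset of location $i$ evolves according to
\[
dQ_i=(\gamma_i-\alpha_i)Q_i\,dt+\mu_iQ_i\,dW^i+\nu_iQ_i\,dB,\qquad Q_i(0)>0,
\]
where $B,W^1,\dots,W^N$ are independent Brownian motions, $\mu_i>0$ and $\nu_i\ge0$. Player $i$ chooses the depletion rate $\alpha_i$ to maximize
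\[
J_i=\E\int_0^\infty e^{-\rho t}U_i\,dt,\qquad
U_i=\ln\big(\alpha_iQ_i^{1+\theta_i}\widetilde Q^{\eta_i}\big),\qquad
\widetilde Q=\Big(\prod_{j=1}^NQ_j\Big)^{1/N},
\]
with $\rho,\theta_i,\eta_i>0$. We use the notation
\[
x_i=\ln Q_i,\qquad g_i=\gamma_i-\frac{\mu_i^2+\nu_i^2}{2},\qquad
a_i=\frac{1+\theta_i+\eta_i/N}{\rho},\qquad c_i=\frac{\eta_i}{N\rho}.
\]
The constant closed-loop equilibrium, the planner's optimum and the Pigouvian tax of \cite{AGGL} are
\[
\alpha^i_{CL}=\frac1{a_i},\qquad \alpha^i_{SP}=\frac1{a_i+\tau_i},\qquad \tau_i=\sum_{j\ne i}c_j .
\]
Each location has a \emph{ceiling} $\bar\alpha_i\in(\alpha^i_{CL},+\infty]$, which can be read as its extraction capacity. The model of \cite{AGGL} has $\bar\alpha_i=+\infty$.

\subsection{Equilibria, waves and technical lemmas}

A control is admissible if it is progressively measurable for the filtration of all the Brownian motions, $0<\alpha_i\le\bar\alpha_i$, and $\E\int_0^\infty e^{-\rho t}\alpha_i\,dt<\infty$.

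\begin{definition}
A Markov perfect equilibrium is a profile of bounded feedbacks $\varphi^i(t,Q)\in(0,\bar\alpha_i]$, Lipschitz in $(t,x)$, with the following property. From every initial time and state, no player can gain by using another admissible control while the others keep their feedbacks.
\end{definition}

These are closed-loop equilibria of the kind considered in \cite{AGGL}. ``Markov'' refers to the state $Q$, as usual in differential games \cite{DJLS}; we do not impose the coarser payoff-relevant partition of \cite{MT}.

By Fubini's theorem, $\E\int_0^\infty\rho e^{-\rho t}x_j\,dt=x_j(0)+g_j/\rho-\E\int_0^\infty e^{-\rho t}\alpha_j\,dt$. Hence
\begin{equation}\label{eq:red}
J_i=\Lambda_i(x(0))+\E\int_0^\infty e^{-\rho t}\pi_i(\alpha(t))\,dt,\qquad
\pi_i(\alpha)=\ln\alpha_i-a_i\alpha_i-c_i\sum_{j\ne i}\alpha_j,
\end{equation}
where $\Lambda_i(x)=a_i(x_i+g_i/\rho)+c_i\sum_{j\ne i}(x_j+g_j/\rho)$ does not depend on the controls.

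Fix two locations and label them $1$ and $2$. Their \emph{bilateral payoffs} are
\[
f_1(\alpha)=\ln\alpha_1-a_1\alpha_1-c_1\alpha_2,\qquad
f_2(\alpha)=\ln\alpha_2-a_2\alpha_2-c_2\alpha_1 .
\]
When $N=2$ we have $f_i=\pi_i$. For $k>0$ the function $f_1/c_1+kf_2/c_2$ is maximized at
\begin{equation}\label{eq:pareto}
\alpha^*(k)=\Big(\frac1{a_1+c_1k},\ \frac1{a_2+c_2/k}\Big).
\end{equation}
Thus $k$ parametrizes the Pareto optima of the pair with positive weights.

We look for feedbacks that depend on the index
\[
y=kx_1-x_2-(kg_1-g_2-w)t,\qquad k>0,\ w\in\R .
\]
It has drift $w-k\alpha_1+\alpha_2$ and variance $2\varepsilon$ per unit of time, where
\[
\varepsilon=\varepsilon(k)=\tfrac12\big(k^2\mu_1^2+\mu_2^2+(k\nu_1-\nu_2)^2\big)>0 .
\]
Let $H_i(P)=\sup_{0<\alpha\le\bar\alpha_i}(\ln\alpha-P\alpha)$. The maximizer is $\hat\alpha_i(P)=-H_i'(P)=1/\max(P,1/\bar\alpha_i)$. When $\bar\alpha_i=+\infty$ we require $P>0$.

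\begin{definition}
A \emph{wave} with parameters $(k,w)$ is a periodic solution $(u_1,u_2)\in C^2(\R;\R^2)$ of
\begin{equation}\label{eq:HJB}
\begin{aligned}
\rho u_1&=\varepsilon u_1''+(w+\alpha_2)u_1'+H_1(a_1+ku_1')-c_1\alpha_2, &\qquad \alpha_1&=\hat\alpha_1(a_1+ku_1'),\\
\rho u_2&=\varepsilon u_2''+(w-k\alpha_1)u_2'+H_2(a_2-u_2')-c_2\alpha_1, & \alpha_2&=\hat\alpha_2(a_2-u_2').
\end{aligned}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:ver}
Choose disjoint pairs of locations and a wave for each pair. Let each pair use the feedbacks $\alpha_1(y),\alpha_2(y)$ of its wave, and let every unpaired location $i$ use $\alpha^i_{CL}$. This profile is a Markov perfect equilibrium. In each pair,
\[
u_i(y(0))=\E\int_0^\infty e^{-\rho t}f_i(\alpha(t))\,dt,\qquad i=1,2 .
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

We call such a profile a \emph{wave equilibrium}. The second lemma centers \eqref{eq:HJB} at the optimum $\alpha^*=\alpha^*(k)$. Put
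\[
\beta_1=k\alpha_1^*,\quad \beta_2=\alpha_2^*,\quad m_1=c_1\beta_1^2,\quad m_2=\frac{c_2\beta_2^2}{k},\quad
\bar A_1=k\bar\alpha_1-\beta_1,\quad \bar A_2=\bar\alpha_2-\beta_2 .
\]
With $\bar p_i=\beta_i\bar A_i/(\beta_i+\bar A_i)$, define
\[
A_i(p)=\frac{\beta_i\min(p,\bar p_i)}{\beta_i-\min(p,\bar p_i)},\qquad
h_i(p)=\int_0^pA_i(q)\,dq,\qquad \ell_i(p)=pA_i(p)-h_i(p).
\]
Near zero, $A_i(p)=p+O(p^2)$. For $p\ge\bar p_i$ we have $A_i=\bar A_i$, and $\ell_i$ equals a constant $\bar\ell_i>0$. Without a ceiling, $A_i(p)=\beta_ip/(\beta_i-p)$ on $p<\beta_i=:\bar p_i$.

\begin{lemma}\label{lem:normal}
Let $r=\rho\varepsilon$, and let $(p_1,p_2,d_1,d_2)(s)$ be a periodic solution of
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot p_1&=d_1+h_1(p_1)-A_2(p_2)p_1, &\qquad \dot d_1&=r(p_1-m_1),\\
\dot p_2&=-d_2-h_2(p_2)+A_1(p_1)p_2, & \dot d_2&=-r(p_2-m_2).
\end{aligned}
\end{equation}
Then
\begin{equation}\label{eq:u}
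\rho u_i(y)=f_i(\alpha^*(k))-\beta_i^{-2}d_i(y/\varepsilon)
\end{equation}
defines a wave with $w=\beta_1-\beta_2$. Its feedbacks are given by $k\alpha_1=\beta_1+A_1(p_1)$ and $\alpha_2=\beta_2+A_2(p_2)$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The value $p_i=0$ corresponds to the efficient rate $\alpha_i^*$. The value $p_i=m_i$ corresponds to $u_i'=0$ and to the rate $\alpha^i_{CL}$, so $m_i<\bar p_i$. The variable $d_i$ measures the loss of player $i$. Periodicity of $d_i$ forces $p_i$ to have mean $m_i$, and the difficulty is to reconcile this with a small loss.

\section{A folk theorem for two similar locations}\label{sec:folk}

We say that locations $1$ and $2$ are \emph{similar} if $\theta_1=\theta_2$, $\eta_1=\eta_2$ and $\bar\alpha_1=\bar\alpha_2$. From now on, constants do not depend on the volatilities or on the $\gamma_i$.

\begin{thm}\label{thm:folk}
For each $\lambda\in(0,1)$ there is $\delta(\lambda)>0$ with the following property. Let locations $1$ and $2$ be similar, and suppose that either their ceiling is finite or $c_1/a_1\le\delta(\lambda)$. Then, for all sufficiently small $\varepsilon=\varepsilon(1)$, there is a wave with $(k,w)=(1,0)$ such that
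\[
\sup_y\big|\rho u_i(y)-\lambda f_i(\alpha^*(1))-(1-\lambda)f_i(\alpha_{CL})\big|\le C\varepsilon,\qquad i=1,2 .
\]
In the wave equilibrium with this single pair, all $N$ players are strictly better off than under $\alpha_{CL}$, from every initial state.
\end{thm}
\begin{proof}See Appendix.\end{proof}

For $N=2$ we have $\alpha^*(1)=\alpha_{SP}$, so $\lambda$ is the share of the price of anarchy that is removed. If $\nu_1=\nu_2$, the common noise cancels from $\varepsilon(1)$ and can be arbitrarily large. If $g_1=g_2$, the feedbacks are stationary and depend only on $Q_1/Q_2$. The condition $c_1/a_1\le\delta(\lambda)$, under which no ceiling is needed, holds when global awareness is weak or $N$ is large.

\section{Nearly efficient equilibria under spatial heterogeneity}\label{sec:main}

We now let the two locations differ, and we assume that both ceilings are finite. The function
\[
D(k)=\bar A_1-\bar A_2=k\big(\bar\alpha_1-\alpha_1^*(k)\big)-\big(\bar\alpha_2-\alpha_2^*(k)\big)
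\]
satisfies $D'>0$, $D(0+)=-\bar\alpha_2$ and $D(+\infty)=+\infty$. It therefore has a unique zero $k^\sharp$.

\begin{definition}
The \emph{Lindahl allocation} of the pair is $\alpha^\sharp=\alpha^*(k^\sharp)$.
\end{definition}

To explain the name, let the players start from their ceilings and exchange reductions at the rate $k$, so that $\bar\alpha_2-\alpha_2=k(\bar\alpha_1-\alpha_1)$. On this line, player $i$ would choose $\alpha_i=\alpha_i^*(k)$. The two choices agree exactly when $k=k^\sharp$.

The core of the paper is the following result on \eqref{eq:ode}. Fix a compact interval $K\subset(0,\infty)$ with $k^\sharp$ in its interior.

\begin{proposition}\label{prop:ode}
Let both ceilings be finite. There are $\omega_0,r_0,C>0$ such that the following holds for every $\omega\in(0,\omega_0]$ and every continuous $r:K\to(0,r_0\omega^3]$. For some $k\in K$ with $|k-k^\sharp|\le C\sqrt\omega$, system \eqref{eq:ode} with $r=r(k)$ has a nonconstant periodic solution satisfying
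\[
p_i>0,\qquad \omega^2\le d_i\le2\omega^2,\qquad i=1,2 .
\]
If the locations are similar, one can take $k=1$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

This gives our main result.

\begin{thm}\label{thm:main}
Let $\bar\alpha_1,\bar\alpha_2$ be finite and put $\sigma^2=\mu_1^2+\mu_2^2+\nu_1^2+\nu_2^2$. For all sufficiently small $\sigma$ there is a wave such that
\begin{equation}\label{eq:main}
|k-k^\sharp|\le C\sigma^{1/3},\qquad
0<f_i(\alpha^*(k))-\rho u_i(y)\le C\sigma^{4/3}\quad\text{for all }y\in\R,\ i=1,2 .
\end{equation}
In the corresponding Markov perfect equilibrium, from every initial state,
\begin{equation}\label{eq:rates}
\E\int_0^\infty e^{-\rho t}\,|\alpha_i(t)-\alpha_i^\sharp|^2\,dt\le C\sigma^{2/3},\qquad i=1,2 .
\end{equation}
In particular, for $N=2$ the equilibrium payoffs are within $C\sigma^{4/3}$ of the Pareto frontier. If the locations are similar, the same statements hold with $(k,w)=(1,0)$ and with $\sigma^2$ replaced by $\varepsilon(1)$.
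\end{thm}
\begin{proof}See Appendix.\end{proof}

Let us comment on how this equilibrium works. Each period of the wave consists of a long calm zone and a short conflict zone. In the calm zone $u_1'\approx c_1$ and $u_2'\approx-c_2/k$. Through the index, each player then pays the Lindahl price for her own depletion and is compensated for that of the other. The payment is made in kind: a player who has conserved relatively more raises her rate and pushes the index back.

Since $u_1$ and $u_2$ are bounded, these slopes cannot persist, and the conflict zone resets both values. There each player depletes at her ceiling, trying to move the index to the side that favors her. In our construction the reset is large for both players because they are almost equally strong in this contest. Equal strength is the condition $D(k)=0$.

\begin{remark}
For $N=2$, the value functions $\Lambda_i+u_i$ are classical solutions of the Nash system. As $\sigma\to0$, the functions $u_i$ converge uniformly to the constants $f_i(\alpha^\sharp)/\rho$. The only constant solution of \eqref{eq:HJB} with $\varepsilon=0$ is $f_i(\alpha_{CL})/\rho$. So this vanishing viscosity limit is smooth, and yet it solves the first order Nash system at no point.
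\end{remark}

\section{Comparison with the Social Planner}\label{sec:planner}

The planner maximizes $\frac1N\sum_iJ_i$. We call \emph{loss} of a profile the gap between the maximum and the value of this average at the profile. Since $\sum_i\pi_i=\sum_i\big(\ln\alpha_i-(a_i+\tau_i)\alpha_i\big)$, the loss of $\alpha_{CL}$ is
\[
\mathrm{PoA}=\frac1{\rho N}\sum_{i=1}^NL_i,\qquad L_i=\frac{\tau_i}{a_i}-\ln\Big(1+\frac{\tau_i}{a_i}\Big)>0 .
\]
This is the price of anarchy of \cite{AGGL}. It does not depend on the noise.

\begin{corollary}\label{cor:planner}
Let $N=2$, and let the ceilings be finite and satisfy
\[
\eta_2(\bar\alpha_1-\alpha^1_{SP})=\eta_1(\bar\alpha_2-\alpha^2_{SP}).
\]
Then the equilibria of Theorem \ref{thm:main} have loss $O(\sigma^{2/3})$. For two identical locations with idiosyncratic volatility $\mu$ and any finite ceiling, there are stationary equilibria with loss $O(\mu^{4/3})$ as $\mu\to0$, uniformly in the common noise.
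\end{corollary}
\begin{proof}
We have $\alpha_{SP}=\alpha^*(c_2/c_1)$, so the condition says that $k^\sharp=c_2/c_1$. The smooth function $k\mapsto(f_1+f_2)(\alpha^*(k))$ is then maximal at $k^\sharp$, and \eqref{eq:main} gives the first claim. For identical locations, $k=1$, $w=0$, $g_1=g_2$ and $\varepsilon(1)=\mu^2$.
\end{proof}

When $N$ is large, the externality within a pair is only of order $1/N$. A large exchange rate $k$ can nevertheless make one member of the pair internalize her effect on the whole population.

\begin{thm}\label{thm:N}
Let $N\ge2$, and let $I$ be a set of at most $N/2$ locations. There are finite ceilings, which can be taken arbitrarily high, with the following property. As all the volatilities tend to zero, there are wave equilibria in which $\alpha_i\to\alpha^i_{SP}$ for $i\in I$, while every other rate $\alpha_j$ tends to a constant in $[\alpha^j_{SP},\alpha^j_{CL}]$. The convergence is in $L^2(e^{-\rho t}dt\otimes d\mathbb P)$, uniformly in the initial state. For a suitable $I$, the limit of the loss is at most $\frac{\lceil N/2\rceil}{N}\,\mathrm{PoA}$.
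\end{thm}
\begin{proof}See Appendix.\end{proof}

Take $\theta_i\equiv\theta$ and $\eta_i\equiv\eta$, and let $N\to\infty$. If the ceilings grow suitably and the noise vanishes fast enough, half of the locations deplete at a rate close to $\rho/(1+\theta+\eta)$, whereas the Mean Field Game rate is $\rho/(1+\theta)$. This does not conflict with the convergence theorem of Lacker \cite{Lac}, where the noise, the compact action set and the finite horizon are fixed.

\section{Replacing the tax by a vanishing fee}\label{sec:fee}

The constant equilibrium coexists with the nearly efficient ones. We show that on a finite horizon a very small intervention settles the choice between them.

Let all the ceilings be finite and fix $T>0$. In the \emph{$T$-game with fees $F_i$}, player $i$ maximizes
\[
\E\Big[\int_0^Te^{-\rho t}U_i\,dt+e^{-\rho T}\big(\Lambda_i(x(T))-F_i(x(T))\big)\Big].
\]
By \eqref{eq:red}, $\Lambda_i$ is, up to a constant, the value of the remaining assets if $\alpha_{CL}$ is played after $T$. A strategy is any progressively measurable functional of the path of $Q$ with values in $(0,\bar\alpha_i]$. The law of the state is defined by Girsanov's theorem, and strategies that agree $dt\otimes d\mathbb P$-almost everywhere are identified.

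\begin{thm}\label{thm:fee}
Let all the ceilings be finite. Let $\varphi$ be a wave equilibrium, with value functions $\Lambda_i(x)+V_i(t,x)$. For every $T>0$ and every initial state, $\varphi$ is the unique Nash equilibrium of the $T$-game with fees
\[
F_i=\sup V_i-V_i(T,\cdot)\ge0 .
\]
For $N=2$ and the equilibria of Theorem \ref{thm:main}, $F_i\le C\sigma^{4/3}$. For the equilibria of Theorem \ref{thm:N}, $\sup F_i$ tends to zero with the noise. Both bounds are uniform in $T$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

Applied with no pairs, the theorem says that $\alpha_{CL}$ is the only equilibrium of the $T$-game without fees. In the setting of Corollary \ref{cor:planner}, a single fee of size $O(\sigma^{4/3})$, due at an arbitrarily distant date, thus moves the unique equilibrium from $\alpha_{CL}$ almost to the social optimum. The Pigouvian tax is levied at all times and does not decrease with the noise.

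\section{On uniqueness of equilibria without ceilings}\label{sec:uniq}

We return to the model exactly as in \cite{AGGL}. Theorem \ref{thm:folk} already gives Pareto superior equilibria when two locations are similar, $c_1/a_1$ is small and the noise is small. Uniqueness in fact fails for all preference parameters, below an explicit noise level.

\begin{thm}\label{thm:hopf}
Let $N\ge2$, let the ceilings be finite or infinite, and put $\sigma_i=(\mu_i^2+\nu_i^2)^{1/2}$. Suppose that two locations satisfy
\begin{equation}\label{eq:hopf}
4\rho\,(\sigma_1\sigma_2-\nu_1\nu_2)<\frac{c_1c_2}{a_1^2a_2^2}.
\end{equation}
Then there is a continuum of nonconstant Markov perfect equilibria with real analytic feedbacks. They accumulate uniformly at $\alpha_{CL}$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

For identical locations, \eqref{eq:hopf} reads $\mu<\eta\sqrt\rho\,/\big(2N(1+\theta+\eta/N)^2\big)$. The common noise does not appear in this condition, so no amount of it restores uniqueness.

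\section{Conclusion}\label{sec:concl}

For two locations with bounded depletion rates and small noise, the inefficiency found in \cite{AGGL} is a property of one equilibrium, and Markov behavior does not impose it. Feedbacks that compare the two assets sustain the Lindahl allocation in the limit, at any discount rate. A vanishing terminal fee selects them on any finite horizon.

Two questions remain open. For $N\ge3$ we remove only about half of the price of anarchy, because each location belongs to at most one pair; we do not know whether Markov equilibria can approach full efficiency. Without ceilings, we remove a share close to one only for two similar locations with weak awareness, and the best share for given parameters is unknown.

\newpage
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:ver}}

The feedbacks are periodic, Lipschitz and bounded away from zero. The state equation therefore has a unique strong solution, also after a unilateral deviation.

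The index of a pair is not affected by the controls of the players outside it. By \eqref{eq:red}, an unpaired player $i$ maximizes $\E\int e^{-\rho t}(\ln\alpha_i-a_i\alpha_i)\,dt$, so $\alpha^i_{CL}$ is optimal. For the same reason, player $1$ of a pair maximizes $\E\int e^{-\rho t}f_1\,dt$. By \eqref{eq:HJB},
\[
\rho u_1\ge\varepsilon u_1''+(w-k\alpha+\alpha_2(y))u_1'+f_1(\alpha,\alpha_2(y))\qquad\text{for }0<\alpha\le\bar\alpha_1,
\]
with equality at $\alpha=\alpha_1(y)$. Since $u_1'$ is bounded, It\^o's formula gives
\[
u_1(y(0))\ge\E\int_0^Te^{-\rho t}f_1\,dt+e^{-\rho T}\,\E u_1(y(T))
\]
for every admissible control, with equality for the feedback. We let $T\to\infty$, using that $u_1$ is bounded and $f_1$ is bounded above. The argument is the same for player $2$ and for other initial times. \qed

\subsection*{Proof of Lemma \ref{lem:normal}}

From \eqref{eq:u} and the equations for $d_i$,
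\[
u_1'=c_1-\frac{p_1}{\beta_1^2},\qquad u_2'=\frac{p_2}{\beta_2^2}-\frac{c_2}k .
\]
Hence $a_1+ku_1'=k(\beta_1-p_1)/\beta_1^2$ and $a_2-u_2'=(\beta_2-p_2)/\beta_2^2$, which gives the stated feedbacks. Since $H_i'=-\hat\alpha_i$, the term $H_i$ in \eqref{eq:HJB} equals $\ln\alpha_i^*-1+(\beta_ip_i+h_i(p_i))/\beta_i^2$. Moreover $w+\alpha_2=\beta_1+A_2$ and $w-k\alpha_1=-\beta_2-A_1$. Using $a_1\alpha_1^*+c_1\beta_1=1=a_2\alpha_2^*+c_2\beta_2/k$, the right-hand sides of \eqref{eq:HJB} become
\[
f_1(\alpha^*)+\frac{-\dot p_1+h_1(p_1)-A_2(p_2)p_1}{\beta_1^2},\qquad
f_2(\alpha^*)+\frac{\dot p_2+h_2(p_2)-A_1(p_1)p_2}{\beta_2^2}.
\]
By \eqref{eq:ode} these are $f_i(\alpha^*)-d_i/\beta_i^2=\rho u_i$. \qed

\subsection*{Proof of Theorem \ref{thm:folk}}

For similar locations and $k=1$ we drop the indices of $A,h,\ell,m,\beta$. System \eqref{eq:ode} is then invariant under the reflection
\begin{equation}\label{eq:rev}
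(p_1,p_2,d_1,d_2)(s)\longmapsto(p_2,p_1,d_2,d_1)(-s).
\end{equation}
We first study the planar system obtained for $r=0$ and $d_1=d_2=d$.

\begin{alemma}\label{lem:shoot}
Let $A$ be locally Lipschitz and nondecreasing, with $A(0)=0$ and $A(p)\le Cp$ for $p\ge0$. Suppose that $A$ is $C^1$ with $A'>0$ near $[0,m]$, and let $0<d<\ell(m)$. Then there are $0<L_-<L_+$ with the following properties. For $L\in[L_-,L_+]$, the orbit starting at $(L,L)$ leaves the diagonal transversally, and first returns to it, transversally, at a finite time $T(L)$. The function
\[
G(L)=\int_0^{T(L)}(p_1+p_2-2m)\,ds
\]
satisfies $G(L_-)<0<G(L_+)$.
\end{alemma}

\begin{proof}
The function $\ell(p)=\int_0^pqA'(q)\,dq$ is nondecreasing on $[0,\infty)$ and strictly increasing on $[0,m]$. Let $p^0\in(0,m)$ solve $\ell(p^0)=d$. At a point $(p,p)$ with $p\ge0$ we have $\dot p_2=-\dot p_1=\ell(p)-d$, which has the sign of $p-p^0$.

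Consider the wedge $\mathcal W=\{0\le p_1<p_2\}$. On its side $p_1=0$ we have $\dot p_1=d>0$. In $\mathcal W$ the sum $\Sigma=p_1+p_2$ satisfies
\[
\dot\Sigma=-\int_{p_1}^{p_2}\big(A(q)-A(p_1)\big)\,dq-\big(A(p_2)-A(p_1)\big)p_1\in[-C\Sigma^2,0].
\]
If $\dot\Sigma=0$ at a point of $\mathcal W$, then $A(p_1)=A(p_2)$. This forces $p_1\ge m$, so that $\dot p_1=d-\ell(p_1)\le d-\ell(m)<0$.

Suppose that an orbit stays in $\mathcal W$ forever. It is bounded, and its limit set is a compact invariant subset of $\overline{\mathcal W}$ on which $\Sigma$ is constant. This set contains no diagonal point other than $(p^0,p^0)$, since the flow crosses the diagonal at such points. It contains no point of $\mathcal W$, since $p_1$ would decrease at a fixed rate along the whole orbit of that point. So the orbit converges to $(p^0,p^0)$. The linearization there is a rotation with angular speed $p^0A'(p^0)>0$. The orbit must then cross the diagonal, a contradiction.

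Every orbit starting in $\mathcal W$, or at $(L,L)$ with $L>p^0$, therefore reaches the diagonal. It does so below $(p^0,p^0)$ and transversally, so the hitting time is continuous in the starting point.

For $L_-\in(p^0,m)$ we have $\Sigma<2m$ along the orbit, so $G(L_-)<0$. For large $L$, $\Sigma$ decreases from $2L$ to a value below $2p^0$. The time spent in $\{\Sigma<2m\}$ is bounded by the maximum of the hitting time on the compact segment $\overline{\mathcal W}\cap\{\Sigma=2m\}$. On the other hand,
\[
\int_{\{\Sigma\ge4m\}}(\Sigma-2m)\,ds\ge\frac12\int_{\{\Sigma\ge4m\}}\Sigma\,ds\ge\frac1{2C}\ln\frac{L}{2m}.
\]
Hence $G(L)\to+\infty$ as $L\to\infty$.
\end{proof}

Now start the full system \eqref{eq:ode} from $(L,L,d,d)$, with $L\in[L_-,L_+]$. By continuous dependence and transversality, the conclusions of Lemma \ref{lem:shoot} persist for small $r>0$. They also persist under a small change of $d$, and under a locally Lipschitz change of $A$ that is uniformly small on a large compact interval. The function $G$ remains continuous, so it has a zero $L$.

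For this $L$, at time $T(L)$ we have $p_1=p_2$ and $d_1-d_2=rG(L)=0$. By \eqref{eq:rev} the solution is symmetric about both $0$ and $T(L)$, so it has period $2T(L)$. Along it, $d_i=d+O(r)$.

If the ceiling is finite, Lemma \ref{lem:shoot} applies directly with $d=(1-\lambda)\ell(m)$. The constant solution $p_i=m$, $d_i=\ell(m)$ corresponds to $\alpha_{CL}$, so
\[
\ell(m)/\beta^2=f_i(\alpha^*(1))-f_i(\alpha_{CL}).
\]
Lemma \ref{lem:normal} then gives the estimate.

If the ceiling is infinite, use the variables $p_i/m$, $d_i/m^2$ and the time $ms$. The system keeps its form, with $1$ in place of $m$, $r/m^2$ in place of $r$, and
\[
A(p)=\frac p{1-\delta' p},\qquad \delta'=\frac m\beta=\frac{c_1}{a_1+c_1}.
\]
Apply Lemma \ref{lem:shoot} to $A(p)=p$, $m=1$ and $d=(1-\lambda)/2$. If $\delta'$ is below a bound depending only on $\lambda$, and $r$ is small, the rescaled system with $d=(1-\lambda)\ell(1)$ is a perturbation of the kind allowed above. The estimate follows as before.

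For small $\varepsilon$, players $1$ and $2$ strictly gain. Since $\ln\alpha_i-a_i\alpha_i$ is maximal at $\alpha^i_{CL}$, the expected discounted depletion of each of them must be strictly lower than under $\alpha_{CL}$. By \eqref{eq:red}, every other player strictly gains as well. \qed

\subsection*{Proof of Proposition \ref{prop:ode}}

We start in the middle of the conflict zone and follow the solution in both directions until it meets the diagonal $p_1=p_2$ near the origin. Three parameters are then adjusted to close the orbit. Near the origin the solution is described by the limit system
\begin{equation}\label{eq:lim}
P_1'=\tfrac32(1+\zeta)+\tfrac12P_1^2-P_1P_2,\qquad
P_2'=-\tfrac32(1-\zeta)-\tfrac12P_2^2+P_1P_2 .
\end{equation}

\begin{alemma}\label{lem:lim}
Let $|\zeta|\le\zeta_0:=1/50$. Let $P$ solve \eqref{eq:lim} on $(0,t_0]$, with $0\le P_1\le P_2/2$ and $P_2(0+)=+\infty$. Then $P$ extends up to a first time $t_*\in(1,2)$ at which $P_1=P_2$. The crossing is transversal, and $P_1(t_*)-1$ has the sign of $\zeta$.
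\end{alemma}

\begin{proof}
Put $\Sigma=P_1+P_2$, $b=P_2-P_1$ and $Z=P_1P_2$. Then
\[
\Sigma'=3\zeta-\tfrac12\Sigma b,\qquad b'=Z-3-\tfrac12b^2,\qquad Z'=\tfrac32\big(\zeta\Sigma-b(Z-1)\big).
\]
The function $X=(Z-1)/\Sigma^3$ satisfies $X'=\frac32\zeta\Sigma^{-2}-9\zeta X/\Sigma$. Since $0\le Z\le\Sigma^2/4$ near $0$, we have $X(0+)=0$. Therefore, as long as $\Sigma>0$,
\begin{equation}\label{eq:X}
Z(t)-1=\tfrac32\,\zeta\,\Sigma(t)^3\int_0^t\Sigma(t')^{-2}\exp\Big(-9\zeta\int_{t'}^t\Sigma^{-1}\Big)\,dt' .
\end{equation}
Near $0$ we have $b\ge\Sigma/3$, hence $\Sigma'\le-\Sigma^2/7$ and $\int_0^t\Sigma^{-2}\le\frac73\Sigma(t)^{-3}$. So $\limsup_{t\to0}|Z-1|\le\frac72|\zeta|<\frac14$.

Consider the maximal interval starting at $0$ on which $b>0$ and $|Z-1|<\frac12$. There
\[
-\tfrac12(5+b^2)\le b'\le-\tfrac12(3+b^2),
\]
so its length is at most $\pi/\sqrt3<2$. On it $0<\Sigma=\sqrt{b^2+4Z}\le b+\sqrt6$. Wherever $|Z-1|\ge\frac14$, this gives $|Z-1|'\le\frac32\sqrt6\,|\zeta|<\frac1{10}$. Hence $|Z-1|\le\frac14+\frac15<\frac12$ throughout.

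The interval therefore ends at a time $t_*$ with $b(t_*)=0$ and $b'(t_*)<0$. The lower bound on $b'$ and $b(0+)=+\infty$ give $t_*\ge\pi/\sqrt5>1$. Finally $P_1(t_*)=\sqrt{Z(t_*)}$, and \eqref{eq:X} gives the sign.
\end{proof}

\paragraph{The initial data.}
Let $(\zeta,\chi,\xi)$ range over a box
\[
\mathcal B=[-\zeta_0,\zeta_0]\times[-\chi_0,\chi_0]\times[\xi_0,\xi_1],\qquad \xi_0>0,
\]
which is chosen in Step 4, independently of $\omega$. Put $S=\xi\omega^{-1/2}$ and define $k$ by $D(k)=\chi/S$. For small $\omega$, this $k$ lies in $K$, is continuous on $\mathcal B$, and satisfies $|k-k^\sharp|\le C\sqrt\omega$. Define
\[
\hat p_1(z)=\bar\ell_1\int_z^{1/2}e^{\chi(z-z')}dz',\qquad
\hat p_2(z)=\bar\ell_2\int_{-1/2}^ze^{\chi(z-z')}dz' ,
\]
so that $\hat p_1'=\chi\hat p_1-\bar\ell_1$ and $\hat p_2'=\chi\hat p_2+\bar\ell_2$. We solve \eqref{eq:ode} with
\[
p_i(0)=S\hat p_i(0),\qquad d_1(0)=\tfrac32(1+\zeta)\omega^2,\qquad d_2(0)=\tfrac32(1-\zeta)\omega^2 .
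\]
The vector field is locally Lipschitz with linear growth, so the solution is global. Let $s_+$ be the first time $s\ge S/2$ at which $p_1=p_2$.

\medskip
\noindent\textbf{Claim.} \emph{Take any sequence along which $\omega\to0$, $r/\omega^3\to0$ and $(\zeta,\chi,\xi)$ converges in $\mathcal B$. Along a subsequence, eventually:}
\begin{enumerate}
\item[(a)] \emph{$1<\omega s_+<2$, the crossing at $s_+$ is transversal, and $p_1,p_2>0$ on $[0,s_+]$;}
\item[(b)] \emph{$\omega\int_0^{s_+}p_i\,ds=\xi^2\int_0^{1/2}\hat p_i\,dz+o(1)$;}
\item[(c)] \emph{if the limit of $\zeta$ is not zero, then $p_1(s_+)-\omega$ has the sign of $\zeta$;}
\item[(d)] \emph{$\sup_{[0,s_+]}|d_i-d_i(0)|=o(\omega^2)$.}
\end{enumerate}

To prove the Claim, put $\epsilon_*=(r/\omega^3)^{1/2}$. In the equations for $p_1,p_2$, replace $d_i$ by its projection on $[d_i(0)-\epsilon_*\omega^2,\ d_i(0)+\epsilon_*\omega^2]$. It suffices to prove (a)--(c) for this modified system. Indeed, (a) and (b) then give
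\[
|d_i-d_i(0)|\le r\int_0^{s_+}(p_i+m_i)\,ds\le C\,r/\omega=C\epsilon_*^2\,\omega^2\quad\text{on }[0,s_+].
\]
So the projection is eventually inactive, and (d) holds. In Steps 1--3, $d_i$ denotes the projected value. Thus $d_i=d_i(0)+o(\omega^2)$ and $\omega^2\le d_i\le2\omega^2$. Since $\dot p_1=d_1>0$ when $p_1=0$, we have $p_1>0$ for all $s\ge0$.

\paragraph{Step 1: the conflict zone.}
Let $s_1$ be the first positive time at which $p_i=\bar p_i$ for some $i$. On $[0,s_1]$,
\[
\dot p_1=d_1-\bar\ell_1+\frac\chi Sp_1,\qquad \dot p_2=-d_2+\bar\ell_2+\frac\chi Sp_2 .
\]
Hence $p_i(Sz)/S=\hat p_i(z)+O(\omega^2)$ for $0\le z\le\min(1,s_1/S)$. The function $\hat p_2$ is positive on $[0,1]$, while $\hat p_1$ changes sign exactly at $1/2$. Therefore $s_1/S\to1/2$, $p_1(s_1)=\bar p_1$, and $p_2(s_1)$ is of exact order $S$. Moreover,
\begin{equation}\label{eq:wall}
\omega\int_0^{s_1}p_i\,ds=\xi^2\int_0^{1/2}\hat p_i\,dz+o(1).
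\end{equation}
If $S/2<s_1$, then $p_1=o(S)<p_2$ on $[S/2,s_1]$.

\paragraph{Step 2: the descent towards the origin.}
Write $j(p)=\min(p,1)$. There is $C_0\ge1$, independent of $k\in K$, such that for $p>0$
\[
\frac{j(p)}{C_0}\le\frac{h_i(p)}p\le A_i(p)\le C_0\,j(p),\qquad \ell_i(p)\ge\frac{j(p)^2}{C_0}.
\]
Put $\vartheta=1/(2C_0^2)$ and fix an integer $M_0>0$ with $M_0^2>2C_0(1+1/\vartheta)$.

By convexity, $h_1(p)\le(\bar A_1-\bar\ell_1/\bar p_1)p$ on $[0,\bar p_1]$. So, while $p_1\le\bar p_1$ and $p_2\ge\bar p_2$,
\[
\dot p_1\le2\omega^2-\Big(\frac{\bar\ell_1}{\bar p_1}-\frac\chi S\Big)p_1,\qquad |\dot p_2|\le2\omega^2+C_0\,p_2 .
\]
Consequently $p_1\le\vartheta$ at some time $s_2\in[s_1,s_1+C]$. On $[s_1,s_2]$ we have $p_1\le\bar p_1$, and $p_2$ remains of exact order $S$.

At time $s_2$ the orbit lies in
\[
\Omega=\{p_2\ge M_0\omega,\ 0<p_1\le\vartheta j(p_2)\}.
\]
It can leave $\Omega$ only through $p_2=M_0\omega$. Indeed, where $p_1=\vartheta$ and $p_2\ge1$,
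\[
\dot p_1\le2\omega^2+C_0\vartheta^2-\vartheta/C_0<0 .
\]
Where $p_1=\vartheta p_2$ and $M_0\omega\le p_2\le1$,
\[
\frac d{ds}\ln\frac{p_2}{p_1}=\frac{\ell_1(p_1)-d_1}{p_1}+\frac{\ell_2(p_2)-d_2}{p_2}
\ge\frac1{p_2}\Big(\frac{p_2^2}{C_0}-2\omega^2\Big(1+\frac1\vartheta\Big)\Big)>0 .
\]
Inside $\Omega$ we have $\dot p_2\le-p_2\,j(p_2)/(2C_0)$. For each fixed $M\ge M_0$, the orbit therefore reaches $p_2=M\omega$ at a time $s^M$, and
\begin{gather}
s^M-s_2\le2C_0\int_{M\omega}^{p_2(s_2)}\frac{dp}{p\,j(p)}\le\frac{2C_0}{M\omega}+O(\ln S),\label{eq:time}\\
\int_{s_1}^{s^M}(p_1+p_2)\,ds\le O(S)+4C_0\int_{M\omega}^{p_2(s_2)}\frac{dp}{j(p)}=O(S+|\ln\omega|)=o(1/\omega).\label{eq:mass}
\end{gather}
Note that $p_1<p_2$ on $[s_1,s^{M_0}]$.

\paragraph{Step 3: the calm zone.}
Put $P_i^\omega(t)=p_i(t/\omega)/\omega$. We have $A_i(\omega P)/\omega\to P$ and $h_i(\omega P)/\omega^2\to P^2/2$ locally uniformly. So the vector field of $P^\omega$ converges to that of \eqref{eq:lim}, locally uniformly in $P$ and uniformly in time.

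Pass to a subsequence along which, for every integer $M\ge M_0$, the time $\omega s^M$ converges to some $t_M$ and $P^\omega(\omega s^M)$ converges. Since $\omega s_2\to0$, \eqref{eq:time} gives $0\le t_M\le2C_0/M$. On $[\omega s^M,\omega s^{M_0}]$, the function $P_2^\omega$ decreases from $M$ to $M_0$, and $0<P_1^\omega\le P_2^\omega/2$.

By continuous dependence, $P^\omega$ converges to a solution $P$ of \eqref{eq:lim} on $(0,t_{M_0}]$ with $P_2(t_M)=M$ for all $M$. This solution satisfies the assumptions of Lemma \ref{lem:lim}. By continuous dependence again, $P^\omega$ and its derivative converge uniformly from $t_{M_0}$ up to a time beyond $t_*$. Since the crossing at $t_*$ is transversal, $\omega s_+\to t_*$, and (a) and (c) follow.

The interval $[s^{M_0},s_+]$ contributes $O(1)$ to $\int p_i\,ds$. Together with \eqref{eq:wall} and \eqref{eq:mass}, this gives (b) and proves the Claim.

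\paragraph{Step 4: closing the orbit.}
Let $s_-$ be the last time $s\le-S/2$ at which $p_1=p_2$. Reversing time and exchanging the indices $1,2$ preserves the form of the system and of the initial data, and changes $(\zeta,\chi)$ into $(-\zeta,-\chi)$. So the Claim also applies on $[s_-,0]$, where $p_1(s_-)-\omega$ has the sign of $-\zeta$. Put
\[
R=s_+-s_-,\qquad I_i=\frac1{m_i}\int_{s_-}^{s_+}p_i\,ds,\qquad \mathcal E(\chi)=\int_0^1(1-z)e^{\chi z}dz .
\]
Since the Claim holds for every sequence and $\mathcal B$ is compact, the following statements hold on all of $\mathcal B$ once $\omega$ and $r/\omega^3$ are small enough.
\begin{itemize}
\item The times $s_\pm$ are transversal crossings, and so depend continuously on $(\zeta,\chi,\xi)$.
\item We have $2<\omega R<4$. On $[s_-,s_+]$, $p_i>0$ and $\omega^2\le d_i\le2\omega^2$.
\item On the faces $\zeta=\pm\zeta_0$, the difference $p_1(s_+)-p_1(s_-)$ has the sign of $\zeta$.
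\item Up to a uniformly small error, and with $\bar\ell_i,m_i$ evaluated at $k^\sharp$,
\[
\omega I_1=\xi^2\,\frac{\bar\ell_1}{m_1}\,\mathcal E(-\chi),\qquad
\omega I_2=\xi^2\,\frac{\bar\ell_2}{m_2}\,\mathcal E(\chi).
\]
\end{itemize}
We now fix the box. As $\mathcal E(\chi)/\mathcal E(-\chi)\to\infty$ when $\chi\to\infty$, we can choose $\chi_0$ so that $\frac{\bar\ell_2}{m_2}\mathcal E(\chi)-\frac{\bar\ell_1}{m_1}\mathcal E(-\chi)$ has the sign of $\chi$ at $\chi=\pm\chi_0$. We then choose $\xi_0$ and $\xi_1$ so that, for all $|\chi|\le\chi_0$,
\[
\xi_0^2\,\frac{\bar\ell_1}{m_1}\mathcal E(-\chi)<1,\qquad \xi_1^2\,\frac{\bar\ell_1}{m_1}\mathcal E(-\chi)>5 .
\]
Finally we take $\omega_0$ and $r_0$ small enough for this box. The map
\[
(\zeta,\chi,\xi)\longmapsto\big(p_1(s_+)-p_1(s_-),\ I_2-I_1,\ I_1-R\big)
\]
is continuous on $\mathcal B$. Each component is negative on the lower face of the corresponding variable and positive on the upper face. By the Poincar\'e--Miranda theorem \cite{Kul}, such a map has a zero.

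At the zero, $p(s_+)=p(s_-)$, since both points are on the diagonal. Also $I_1=I_2=R$, which means that $d_i(s_+)=d_i(s_-)$. The solution is therefore periodic, with period $R$.

If the locations are similar, take $\zeta=\chi=0$, so that $k=1$. By \eqref{eq:rev}, the first two components of the map vanish for every $\xi$. The third has a zero by the intermediate value theorem. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

On $K$ we have $0<\rho\varepsilon(k)\le C_1\sigma^2$. Apply Proposition \ref{prop:ode} with $r(k)=\rho\varepsilon(k)$ and $\omega=(C_1\sigma^2/r_0)^{1/3}$. Lemma \ref{lem:normal} gives \eqref{eq:main}.

Since the ceilings are finite, $f_1/c_1+kf_2/c_2$ is strongly concave on the action set, uniformly in $k\in K$. Its maximum is at $\alpha^*(k)$. Lemma \ref{lem:ver} and \eqref{eq:main} then give
\[
\E\int_0^\infty e^{-\rho t}|\alpha_i-\alpha_i^*(k)|^2\,dt\le C\sigma^{4/3}.
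\]
Together with $|k-k^\sharp|\le C\sigma^{1/3}$, this yields \eqref{eq:rates}.

For similar locations, use the constant function $r=\rho\varepsilon(1)$, $\omega=(r/r_0)^{1/3}$ and $k=1$. Then $w=\beta_1-\beta_2=0$. \qed

\subsection*{Proof of Theorem \ref{thm:N}}

Give each $i\in I$ a distinct partner $j\notin I$, with $i$ in the role of player $1$. Let $k=\tau_i/c_i$, and take
\[
\bar\alpha_i=\alpha_1^*(k)+L,\qquad \bar\alpha_j=\alpha_2^*(k)+kL,
\]
with $L$ as large as desired. Then $k^\sharp=k$, so that $\alpha_i^\sharp=\alpha^i_{SP}$ and $1/\alpha_j^\sharp=a_j+c_ic_j/\tau_i$. Since $c_j\le\tau_i$ and $c_i\le\tau_j$, we have $\alpha_j^\sharp\in[\alpha^j_{SP},\alpha^j_{CL}]$. The unpaired locations may have any finite ceilings. Theorem \ref{thm:main} and Lemma \ref{lem:ver} give the equilibria and the convergence of the rates.

Since $p_1,p_2>0$ in each wave, the rates stay in a fixed compact subset of $(0,\infty)$. So the integrals in \eqref{eq:red} converge as well, uniformly in the initial time and state.

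The function $\ln\alpha-(a_j+\tau_j)\alpha$ decreases on $[\alpha^j_{SP},\alpha^j_{CL}]$. The limit of the loss is therefore at most $\frac1{\rho N}\sum_{j\notin I}L_j$. It remains to let $I$ consist of the $\lfloor N/2\rfloor$ locations with the largest $L_i$. \qed

\subsection*{Proof of Theorem \ref{thm:fee}}

We use the standard link between Nash equilibria and backward equations; see \cite{HLP}. By It\^o's formula, the payoff in the $T$-game is, up to a constant,
\[
\E\Big[\int_0^Te^{-\rho t}\pi_i(\alpha)\,dt+e^{-\rho T}V_i(T,x(T))\Big].
\]
The function $V_i$ is a constant plus a sum of periodic $C^2$ functions of the indices. Indeed, the pair containing $i$, if any, contributes $u_i$. Any other pair contributes $-c_i\psi$, where $\psi$ is the unique periodic solution of the linear equation
\[
\rho\psi=\varepsilon\psi''+(w-k\alpha_1+\alpha_2)\psi'+\alpha_1+\alpha_2 .
\]
In particular $\nabla V$ is bounded. Let $\Gamma=\mathrm{diag}(\mu_i^2)+\nu\nu^\top$, which is positive definite. For a matrix $Z$ with rows $Z^i$, put
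\[
\mathcal H_i(Z)=H_i(a_i+Z^{ii})-\sum_{j\ne i}(c_i+Z^{ij})\,\hat\alpha_j(a_j+Z^{jj}).
\]
Then $\varphi^i=\hat\alpha_i(a_i+\partial_{x_i}V_i)$ and
\begin{equation}\label{eq:nash}
\partial_tV_i+\tfrac12\mathrm{tr}(\Gamma\nabla^2V_i)+g\cdot\nabla V_i+\mathcal H_i(\nabla V)=\rho V_i .
\end{equation}
As in Lemma \ref{lem:ver}, $\varphi$ is a Nash equilibrium of the $T$-game.

Conversely, let $\alpha$ be any Nash equilibrium. Under its law, let
\[
Y^i_t=\E\Big[\int_t^Te^{-\rho(s-t)}\pi_i(\alpha)\,ds+e^{-\rho(T-t)}V_i(T,x(T))\,\Big|\,\mathcal F_t\Big],
\]
where $(\mathcal F_t)$ is the augmented filtration of the state. The process $Y^i$ is bounded above. It is also bounded below, since otherwise player $i$ would gain by switching to a constant rate on an event where $Y^i_t$ is very negative.

The martingale $M=x-x(0)-\int(g-\alpha)\,dt$ has the representation property, which is preserved by Girsanov's transformation. Hence
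\[
dY^i=(\rho Y^i-\pi_i(\alpha))\,dt+Z^i\cdot dM .
\]
Take a constant $C$ with $Y^i+C\ge0$ and apply It\^o's formula to $(Y^i+C)^2$. Since $\pi_i$ is bounded above, this gives $\E\int_0^T|Z^i|^2dt<\infty$.

Let player $i$ deviate to $\alpha_i'=\hat\alpha_i(a_i+Z^{ii})$. Under the new law, the process
\[
e^{-\rho t}Y^i_t+\int_0^te^{-\rho s}\pi_i(\alpha_i',\alpha_{-i})\,ds
\]
is bounded above. It is the sum of a local martingale and of $\int_0^te^{-\rho s}\Delta_s\,ds$, where
\[
\Delta=H_i(a_i+Z^{ii})-\ln\alpha_i+(a_i+Z^{ii})\alpha_i\ge0 .
\]
By localization and the reverse Fatou lemma, the deviation gains at least the expectation of $\int_0^Te^{-\rho s}\Delta_s\,ds$. The two laws are equivalent, so $\Delta=0$ almost everywhere. Thus $\alpha_i=\hat\alpha_i(a_i+Z^{ii})$ for every $i$, and
\[
dY^i=\big(\rho Y^i-\mathcal H_i(Z)-\alpha\cdot Z^i\big)dt+Z^i\cdot dM .
\]
By \eqref{eq:nash}, the pair $(\tilde Y,\tilde Z)=(V,\nabla V)(t,x(t))$ solves the same equation, with the same process $\alpha$ and the same terminal value. The functions $H_i$ and $\hat\alpha_i$ are Lipschitz, while $\hat\alpha_i$ and $\tilde Z$ are bounded. Hence $|\mathcal H(Z)-\mathcal H(\tilde Z)|\le C|Z-\tilde Z|$.

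The drift of $Y-\tilde Y$ is thus bounded by $C(|Y-\tilde Y|+|Z-\tilde Z|)$. Since $\Gamma$ is positive definite, It\^o's formula for $e^{\lambda t}|Y-\tilde Y|^2$ with $\lambda$ large gives $Z=\tilde Z$ almost everywhere. Therefore $\alpha=\varphi$.

Finally, $F_i\le\sup V_i-\inf V_i$. For $N=2$ we have $V_i=u_i(y)$, and the bound follows from \eqref{eq:main}. In the setting of Theorem \ref{thm:N}, we showed that $V_i$ converges uniformly to a constant. \qed

\subsection*{Proof of Theorem \ref{thm:hopf}}

We use the Hopf bifurcation theorem in the following form \cite{CR}. Let a smooth vector field depend on a real parameter $b$ and have a fixed rest point. Suppose that at $b=0$ the linearization has a simple eigenvalue $\mathrm i\upsilon$ with $\upsilon>0$, and no eigenvalue $\mathrm in\upsilon$ with $n=0,2,3,\dots$. Suppose also that the real part of this eigenvalue has a nonzero derivative in $b$. Then a continuous family of nonconstant periodic orbits emanates from the rest point at $b=0$.

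Take $k=\sigma_2/\sigma_1$, so that $\varepsilon=k(\sigma_1\sigma_2-\nu_1\nu_2)$, and put $\kappa=\sqrt{kc_1c_2}/(a_1a_2)$. Condition \eqref{eq:hopf} says that $\kappa^2>4\rho\varepsilon$.

For every $w$, system \eqref{eq:HJB} has the constant solution $u_i=f_i(\alpha_{CL})/\rho$. Near it the ceilings do not bind, and \eqref{eq:HJB} is an analytic first order system in $(u,u')\in\R^4$. With $b=w-k/a_1+1/a_2$, its linearization is
\[
\rho v_1=\varepsilon v_1''+bv_1'-\frac{c_1}{a_2^2}v_2',\qquad
\rho v_2=\varepsilon v_2''+bv_2'+\frac{kc_2}{a_1^2}v_1' .
\]
The eigenvalues $z$ solve $\varepsilon z^2+(b\pm\mathrm i\kappa)z-\rho=0$. At $b=0$ they are $\pm\mathrm i\upsilon_-$ and $\pm\mathrm i\upsilon_+$, where $0<\upsilon_-<\upsilon_+$ are the roots of $\varepsilon\upsilon^2-\kappa\upsilon+\rho=0$.

The eigenvalue $\mathrm i\upsilon_+$ is simple and nonresonant. Its derivative in $b$ is $-\upsilon_+/(2\varepsilon\upsilon_+-\kappa)$, which is real and nonzero. The theorem gives a continuum of nonconstant analytic waves whose amplitudes tend to zero. Lemma \ref{lem:ver} turns them into Markov perfect equilibria. \qed

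\end{document}
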